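# On the Curvature of a Profile Likelihood

Claude

*Autonomous unpublished manuscript*

Murphy and Van der Vaart (2000) gave a quadratic expansion of the semiparametric log profile likelihood. Its error term is negligible only at distances of order $n^{-1/2}$ or more from the maximum likelihood estimator, and they conjectured an improvement. We show that under their conditions the expansion holds at all smaller distances as well, around every point outside a set of vanishing relative volume. The maximum likelihood estimator can be an exceptional point, even when the nuisance parameter is estimable at rate $\sqrt n$. It is not exceptional if, in addition, the nuisance parameter has a sufficient statistic given which the score has a bounded density. This needs no further rate of convergence, convexity or smoothness in the nuisance parameter. A second criterion, for convex nuisance parameter sets, gives an error term of parametric order in the gamma frailty model and in the Cox model for current status data, under regularity conditions.

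KEY WORDS: Current status data, least favorable submodel, mixture model, observed information, semiconvexity, sufficient statistic.

## 1. INTRODUCTION

Standard errors are often read from the graph of a log likelihood, by measuring how sharply it bends at its top. In a smooth parametric model it does not matter how closely one looks, because the graph resembles the same parabola at every magnification. A semiparametric profile likelihood is the upper envelope of infinitely many curves. It may have corners, and its fine structure need not resemble its overall shape.

Let $X_1,\ldots,X_n$ be a random sample from $P_0=P_{\theta_0,\eta_0}$, with $\theta_0$ interior to a parameter set in $\mathbb R^d$. Let $\mathrm l(\theta,\eta)(x)$ be the likelihood of one observation, and let $\hat\theta_n$ maximize
$$\mathrm{pl}_n(\theta)=\sup_\eta\prod_{i=1}^n\mathrm l(\theta,\eta)(X_i).$$
For a random sequence $\tilde\theta_n\xrightarrow{P}\theta_0$ put $\omega_n=\|\tilde\theta_n-\hat\theta_n\|$. With $\tilde I_0$ the efficient information matrix, write
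$$\log\mathrm{pl}_n(\tilde\theta_n)=\log\mathrm{pl}_n(\hat\theta_n)-\tfrac12n(\tilde\theta_n-\hat\theta_n)^T\tilde I_0(\tilde\theta_n-\hat\theta_n)+\mathrm{err}_n. \tag{1.1}$$

The main theorem of Murphy and Van der Vaart (2000), henceforth MV, yields $\mathrm{err}_n=o_P(n\omega_n^2+1)$ under conditions recalled below as Condition A. Because of the constant, it justifies numerical differentiation of the profile likelihood only with steps of order at least $n^{-1/2}$. MV note that the constant is unnecessary in smooth parametric models, and they expect an improvement when $\eta$ is estimable at rate $\sqrt n$. We read this as the conjecture that
$$\mathrm{err}_n=o_P(n\omega_n^2). \tag{1.2}$$
In smooth parametric models one has, more precisely,
$$\mathrm{err}_n=O_P\big(n\omega_n^3+\sqrt n\,\omega_n^2\big). \tag{1.3}$$

The closest later work is that of Cheng and Kosorok (2008a,b). Under further smoothness conditions they bound the error by $O_P(n\omega_n^3+n^{-1/2})$ if $\eta$ is estimated at the parametric rate. If the rate is $n^{-\alpha}$ with $1/4<\alpha<1/2$, their bound is
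$$O_P\big(n\omega_n^3+n^{1-\alpha}\omega_n^2+n^{1-2\alpha}\omega_n+n^{1/2-2\alpha}\big).$$
Neither bound vanishes at $\omega_n=0$, so neither gives (1.2). Other results rely on likelihood equations for $\eta$. Parner (1998) proves consistency of the inverse observed information in frailty models, and Hirose (2016) proves that the profiled nuisance parameter is differentiable when it is the fixed point of a smooth contraction.

We shall return to three examples of MV.

**Example: A Mixture Model.** Given an unobserved frailty $G$ with unknown distribution $\eta$, the times $U$ and $V$ are independent and exponential with rates $G$ and $\theta G$. The likelihood is $\int\theta g^2e^{-g(u+\theta v)}\,d\eta(g)$. The distribution function of $G$ cannot be estimated at rate $\sqrt n$.

**Example: Shared Gamma Frailty.** The members of a group follow a Cox model whose hazard is multiplied by a common gamma variable. The cumulative baseline hazard $\eta$ is estimable at rate $\sqrt n$, as in the conjecture.

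**Example: Current Status Data.** A survival time $T$ follows a Cox model with covariate $Z$, and we observe $(Y,1\{T\le Y\},Z)$ for an inspection time $Y$. The rate for $\eta$ is $n^{-1/3}$. For $\omega_n$ of order $n^{-1/2}$, the bound of Cheng and Kosorok is $O_P(n^{-1/6})$.

Our results are as follows.

1. Condition A alone gives $\mathrm{err}_n=o_P(n\omega_n^2+\sqrt n\,\omega_n)$. It also gives an expansion with the accuracy of (1.2) around all points of an $n^{-1/2}$-neighborhood of $\theta_0$, except for a vanishing fraction (Theorem 3.1).
2. Condition A and a $\sqrt n$-rate for $\eta$ do not imply (1.2). Every sequence of steps of order $o(n^{-1/2})$ fails in some such model (Proposition 4.3).
3. Condition A does imply (1.2) if, for fixed $\theta$, there is a sufficient statistic for $\eta$ given which the score has a bounded density (Theorem 3.2). This covers the mixture model.
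4. Under the regularity conditions of Section 4, the parametric bound (1.3) holds in the frailty and current status models (Theorem 3.3, Propositions 4.1 and 4.2). In the latter it replaces $n^{-1/6}$ by $n^{-1/2}$.

Two corollaries concern standard errors. In both, $v\in\mathbb R^d$ is fixed and $h_n\ne0$ tends to zero in probability, arbitrarily fast.

**Corollary 1.1.** *If (1.2) holds and $\hat\theta_n$ is consistent, then*
$$-2\,\frac{\log\mathrm{pl}_n(\hat\theta_n+h_nv)-\log\mathrm{pl}_n(\hat\theta_n)}{nh_n^2}\xrightarrow{P}v^T\tilde I_0v. \tag{1.4}$$
*Under (1.3) the two sides differ by $O_P(n^{-1/2}+|h_n|)$.*

*Proof.* Take $\tilde\theta_n=\hat\theta_n+h_nv$ in (1.1). ∎

**Corollary 1.2.** *Let Condition A hold, with $\tilde I_0$ nonsingular and $\hat\theta_n$ consistent. Let $\theta_n^*=\hat\theta_n+n^{-1/2}\xi$, where $\xi$ is uniform on the unit ball and independent of the data. Then*
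$$-\frac{\log\mathrm{pl}_n(\theta_n^*+h_nv)-2\log\mathrm{pl}_n(\theta_n^*)+\log\mathrm{pl}_n(\theta_n^*-h_nv)}{nh_n^2}\xrightarrow{P}v^T\tilde I_0v.$$

*Proof.* We have $\theta_n^*-\theta_0=O_P(n^{-1/2})$, and given the data $\theta_n^*$ has a density of order $n^{d/2}$. By Theorem 3.1(iii) it belongs to $A_n$ with probability tending to one. Apply part (ii) at $\theta_n^*\pm h_nv$ and add. ∎

Section 2 recalls the conditions of MV. Section 3 contains the general theorems, Section 4 the examples, and Section 5 some limitations. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. The sample space is Polish, and suprema and selections of maximizers are assumed measurable. The positive constants $c,C$ may change from line to line.

## 2. LEAST FAVORABLE SUBMODELS

Write $\psi=(\theta,\eta)$. Let $\hat\eta_\theta$ maximize the likelihood for fixed $\theta$, and put $\hat\psi_\theta=(\theta,\hat\eta_\theta)$. Following MV, we attach to every $\psi$ a path $t\mapsto\boldsymbol\eta_t(\psi)$ in the nuisance parameter set, defined for $t$ within a fixed distance of $\theta$, with $\boldsymbol\eta_\theta(\theta,\eta)=\eta$. The function
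$$\ell(t,\psi)=\log\mathrm l\big(t,\boldsymbol\eta_t(\psi)\big)$$
must be twice continuously differentiable in $t$, with derivatives $\dot\ell$ and $\ddot\ell$. The hypotheses of MV are these.

**Condition A.**

(a) $\dot\ell(\theta_0,\psi_0)$ is the efficient score $\tilde\ell_0$, and the usual identity $P_0\ddot\ell(\theta_0,\psi_0)=-\tilde I_0$ holds.

(b) Whenever $\tilde\theta_n\xrightarrow{P}\theta_0$, we have $\hat\eta_{\tilde\theta_n}\xrightarrow{P}\eta_0$ in a given metric, and $P_0\dot\ell(\theta_0,\hat\psi_{\tilde\theta_n})=o_P(\|\tilde\theta_n-\theta_0\|+n^{-1/2})$.

(c) The maps $\dot\ell$ and $\ddot\ell$ are continuous in $P_0$-measure at $(\theta_0,\psi_0)$. On a neighborhood of this point, the functions $\dot\ell(t,\psi)$ form a Donsker class with square-integrable envelope, and the functions $\ddot\ell(t,\psi)$ form a Glivenko–Cantelli class bounded in $L_1(P_0)$.

The first step of the proof in MV shows that, whenever $(\tilde t,\tilde\psi)\xrightarrow{P}(\theta_0,\psi_0)$,
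$$\mathbb G_n\dot\ell(\tilde t,\tilde\psi)=\mathbb G_n\tilde\ell_0+o_P(1),\qquad \mathbb P_n\ddot\ell(\tilde t,\tilde\psi)\xrightarrow{P}-\tilde I_0. \tag{2.1}$$
They also prove that $\hat\theta_n-\theta_0=O_P(n^{-1/2})$ if $\tilde I_0$ is nonsingular and $\hat\theta_n$ is consistent.

Fix $r_n\to0$ with $\sqrt n\,r_n\to\infty$, and let $B_n$ be the open ball of radius $r_n$ around $\theta_0$. Since $r_n$ may decrease arbitrarily slowly, uniform statements on such balls cover every sequence $\tilde\theta_n\xrightarrow{P}\theta_0$. Define
$$M_n(\theta)=n^{-1}\log\mathrm{pl}_n(\theta),\qquad S_n(\theta)=\mathbb P_n\dot\ell(\theta,\hat\psi_\theta),$$
$$R_n(t,\theta)=M_n(t)-M_n(\theta)-(t-\theta)^TS_n(\theta)+\tfrac12(t-\theta)^T\tilde I_0(t-\theta).$$

The smooth function $t\mapsto\mathbb P_n\ell(t,\hat\psi_\theta)$ lies below $M_n$ and touches it at $\theta$. Hence $S_n(\hat\theta_n)=0$ when $\hat\theta_n$ is interior, and then $\mathrm{err}_n=nR_n(\tilde\theta_n,\hat\theta_n)$. For $t,\theta$ in a small ball $B$, Taylor's theorem gives
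$$R_n(t,\theta)\ge-\tfrac12\rho(B)\|t-\theta\|^2,\qquad \rho(B):=\sup_{t,\theta\in B}\|\mathbb P_n\ddot\ell(t,\hat\psi_\theta)+\tilde I_0\|. \tag{2.2}$$
Under Condition A, both $\rho(B_n)$ and
$$\beta_n:=\sup_{\theta\in B_n}\frac{\|\mathbb P_n\dot\ell(\theta_0,\hat\psi_\theta)-\mathbb P_n\tilde\ell_0\|}{\|\theta-\theta_0\|+n^{-1/2}}$$
are $o_P(1)$. This follows from (b) and (2.1), applied at points where the suprema are nearly attained. So the lower half of (1.2) holds, and the problem is to bound $R_n$ from above.

## 3. MAIN RESULTS

By (2.2), the difference between $M_n$ and its approximating parabola is nearly convex. A convex function with small slopes cannot bend appreciably at many points. We quantify this by sliding paraboloids, as in the Alexandrov–Bakelman–Pucci method (see Caffarelli and Cabré, 1995). Part (i) below is the sandwich argument of MV with a variable center, and at $\theta=\theta_0$ it returns their theorem.

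**Theorem 3.1.** *Under Condition A there exist $\kappa_n=o_P(1)$ and random sets $A_n\subset B_n$ such that, with probability tending to one:*

*(i) for all $t,\theta\in B_n$,*
$$|R_n(t,\theta)|\le\kappa_n\big(\|t-\theta_0\|+\|\theta-\theta_0\|+n^{-1/2}\big)\|t-\theta\|;$$

*(ii) $|R_n(t,\theta)|\le\kappa_n\|t-\theta\|^2$ for all $\theta\in A_n$ and $t\in B_n$;*

*(iii) for every $r\in[n^{-1/2},r_n]$, the set $A_n$ occupies at least a fraction $(1-2\kappa_n)^d$ of the ball of radius $r$ around $\theta_0$.*

*Proof.* Take $\theta_0=0$, $\rho=\rho(B_n)$ and $\kappa=\kappa_n=(\beta_n+2\rho+n^{-1})^{1/2}$. We work on the event $\kappa<1/2$. Put
$$G(t)=M_n(t)-t^T\mathbb P_n\tilde\ell_0+\tfrac12t^T\tilde I_0t+\tfrac12\rho\|t\|^2,\qquad s(\theta)=S_n(\theta)-\mathbb P_n\tilde\ell_0+\tilde I_0\theta+\rho\theta.$$
By (2.2), for $t,\theta\in B_n$,
$$G(t)-G(\theta)-s(\theta)^T(t-\theta)=R_n(t,\theta)+\tfrac12\rho\|t-\theta\|^2\ge0. \tag{3.1}$$
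Integrating $\mathbb P_n\ddot\ell(\cdot,\hat\psi_\theta)$ from $0$ to $\theta$ gives
$$\|s(\theta)\|\le\kappa^2(\|\theta\|+n^{-1/2}). \tag{3.2}$$
By (3.1) with $t$ and $\theta$ interchanged, the left side of (3.1) is at most $(s(t)-s(\theta))^T(t-\theta)$. Together with (3.2) and (2.2), this proves (i).

Extend $G$ to $\mathbb R^d$ as the supremum of the affine functions $t\mapsto G(\theta)+s(\theta)^T(t-\theta)$, $\theta\in B_n$. The extension is convex, with Lipschitz constant at most $\kappa^2(r_n+n^{-1/2})$. So for each $y\in\mathbb R^d$ the function $G(t)-\frac12\kappa\|t-y\|^2$ attains its maximum. Let $A$ be the set of all maximizers, as $y$ varies.

If $x\in A$ corresponds to $y$, and $p=\kappa(x-y)$, then
$$0\le G(t)-G(x)-p^T(t-x)\le\tfrac12\kappa\|t-x\|^2,\qquad t\in\mathbb R^d. \tag{3.3}$$
Indeed, the upper bound restates maximality. It forces $p$ to be the only subgradient of $G$ at $x$, which gives the lower bound. Thus $y=x-p/\kappa$ is a function of $x$. The set $A$ is closed, because the vectors $p$ are bounded. For $x\in A_n:=A\cap B_n$ we have $p=s(x)$, so (ii) follows from (3.1) and (3.3).

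Let $x_1,x_2\in A$. Combine the lower bound (3.3) at $x_1$ with the upper bound at $x_2$, for $t=x_2+(p_1-p_2)/\kappa$, to obtain
$$G(x_2)-G(x_1)-p_1^T(x_2-x_1)\ge\|p_1-p_2\|^2/(2\kappa).$$
Adding the symmetric inequality gives $(p_1-p_2)^T(x_1-x_2)\ge\|p_1-p_2\|^2/\kappa$, whence $\|y_1-y_2\|\le\|x_1-x_2\|$. The map $x\mapsto y$ from $A$ onto $\mathbb R^d$ therefore does not increase volume.

Finally, $\|x-y\|\le\kappa(\|x\|+n^{-1/2})$, by (3.2) if $x\in B_n$ and by the Lipschitz bound otherwise. For $r\ge n^{-1/2}$ it follows that $\|y\|<(1-2\kappa)r$ implies $\|x\|<r$. The image of $A\cap\{\|x\|<r\}$ thus contains a ball of radius $(1-2\kappa)r$. This proves (iii). ∎

Both $A_n$ and $\hat\theta_n$ depend on the data, so a large volume does not guarantee that $\hat\theta_n\in A_n$. The next theorem finds randomness that moves the score and leaves the likelihood for $\eta$ unchanged. Suppose that
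$$\mathrm l(\theta,\eta)(x)=a_\theta(x)\,b_{\theta,\eta}\big(T_\theta(x)\big),\qquad a_\theta>0, \tag{3.4}$$
and that $\hat\eta_\theta$ is chosen as a function of $T_\theta(X_1),\ldots,T_\theta(X_n)$. This structure is familiar from the theory of conditional scores; see Van der Vaart (1996). Let $D_\theta$ be sets such that, for some neighborhood $\Theta_0$ of $\theta_0$,
$$P_0\big(T_\theta(X)\in D_\theta\text{ for all }\theta\in\Theta_0\big)>0. \tag{3.5}$$
By the *conditional score laws* we mean the laws under $P_0$ of $\dot\ell(\theta,\theta,\eta)(X)$ given $T_\theta(X)=s$, for $(\theta,\eta)$ in a neighborhood of $\psi_0$ and $s\in D_\theta$.

**Theorem 3.2.** *Let Condition A and (3.4)–(3.5) hold, with $\tilde I_0$ nonsingular and $\hat\theta_n$ consistent.*

*(i) If the conditional score laws have uniformly bounded Lebesgue densities, then (1.2) holds.*

*(ii) If they have uniformly bounded third absolute moments, and covariance matrices with eigenvalues bounded away from zero, then (1.2) holds for all sequences with $\omega_n\ge1/n$.*

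The proof integrates over the possible locations of the maximum, as in the Kac–Rice formula (see Azaïs and Wschebor, 2009). It also resamples two halves of the data, a decoupling device used for instance by Costello, Tao and Vu (2006).

*Proof.* Choose nonrandom balls $U_n$ shrinking to $\eta_0$ so slowly that, with probability tending to one, $\hat\psi_t\in\Psi_n:=B_n\times U_n$ for all $t\in B_n$. By (2.1),
$$\bar\rho_n:=\sup_{t\in B_n,\ \psi\in\Psi_n}\|\mathbb P_n\ddot\ell(t,\psi)+\tilde I_0\|=o_P(1).$$
Split $\{1,\ldots,n\}$ into two halves. Let $F_\theta$ be the event that $\hat\eta_\theta\in U_n$ and each half contains at least $cn$ indices with $T_\theta(X_i)\in D_\theta$. For small $c$, (3.5) shows that $F_\theta$ holds for all $\theta\in B_n$ simultaneously, with probability tending to one.

Fix $\kappa\in(0,1)$ and $K>0$, and put $L=\|\tilde I_0\|+1$. Let $B^*$ be the ball of radius $(K+1)n^{-1/2}$ around $\theta_0$.

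*Step 1: linearization.* Define
$$\gamma_\theta(\psi)=M_n(\theta)-\mathbb P_n\ell(\theta,\psi),\qquad w_\theta(\psi)=\mathbb P_n\big[\dot\ell(\theta,\psi)-\dot\ell(\theta,\hat\psi_\theta)\big],$$
$$Q_\theta(u)=\sup_{\psi\in\Psi_n}\big\{u^Tw_\theta(\psi)-\gamma_\theta(\psi)\big\}.$$
If $\hat\psi_t\in\Psi_n$, then $M_n(t)=\sup_{\psi\in\Psi_n}\mathbb P_n\ell(t,\psi)$. Expanding each member of this supremum around $\theta\in B_n$ gives
$$|R_n(t,\theta)-Q_\theta(t-\theta)|\le\tfrac12\bar\rho_n\|t-\theta\|^2. \tag{3.6}$$
Let $E_\theta(\kappa,r)$ be the event that $Q_\theta(u)>\kappa\|u\|^2$ for some $\|u\|\le r$. By (3.6) and Theorem 3.1, the fraction of points $\theta\in B^*$ at which $E_\theta(\kappa,r_n/2)$ occurs is $o_P(1)$. By bounded convergence and Fubini's theorem,
$$\pi_n:=n^{d/2}\int_{B^*}\mathrm P\big(E_\theta(\kappa,r_n/2)\big)\,d\theta\to0. \tag{3.7}$$

*Step 2: decoupling.* Fix $\theta\in B^*$ and condition on $T_\theta(X_1),\ldots,T_\theta(X_n)$. The observations remain independent, while $\hat\psi_\theta$, $F_\theta$ and, by (3.4), $\gamma_\theta$ are fixed. Draw a conditionally independent copy of the sample. Form three new samples by substituting the copy for the first half, for the second half, and for both halves, and mark their quantities by superscripts $1,2,3$. Unconditionally, each is a random sample from $P_0$.

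Since $w_\theta=w_\theta^1+w_\theta^2-w_\theta^3$, we have
$$Q_\theta(u)\le\tfrac13\big[Q_\theta^1(3u)+Q_\theta^2(3u)+Q_\theta^3(-3u)\big].$$
Consequently $E_\theta(9\kappa,r_n/6)\subset\bigcup_{k=1}^3E_\theta^k(\kappa,r_n/2)$.

Each event in this union is determined by variables that are conditionally independent of one half of the original sample. Condition on everything except that half. On $F_\theta$, the vector $nS_n(\theta)$ is then a sum of independent terms, at least $cn$ of which have a conditional score law. We claim that
$$\mathrm P\big(\|S_n(\theta)\|\le L\epsilon\mid\cdot\,\big)\le C(\sqrt n\,\epsilon)^d, \tag{3.8}$$
for all $\epsilon>0$ in case (i), and for $\epsilon=\kappa/(Ln)$ in case (ii), where $C$ may depend on $\kappa$.

In case (i), a sum of $m$ independent vectors with densities bounded by $C$ has a density bounded by $C(e/m)^{d/2}$ (Bobkov and Chistyakov, 2014). This gives (3.8).

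In case (ii), the characteristic functions of the conditional score laws are bounded in modulus by $e^{-c'\|z\|^2}$ for $\|z\|\le c'$, for some $c'\in(0,1)$. By the inequality of Esseen (1968), a law with characteristic function $\chi$ gives mass at most $C\int_{\|z\|\le c'}|\chi(z)|\,dz$ to any unit ball. For $nS_n(\theta)$ this is $O(n^{-d/2})$, which gives (3.8).

Summing over the three events, we conclude that
$$\mathrm P\big(E_\theta(9\kappa,r_n/6),\ F_\theta,\ \|S_n(\theta)\|\le L\epsilon\big)\le C(\sqrt n\,\epsilon)^d\,\mathrm P\big(E_\theta(\kappa,r_n/2)\big). \tag{3.9}$$

*Step 3: passage to the maximizer.* Let $\Omega_n$ be the event that $\bar\rho_n\le\kappa/2$, that $\|\hat\theta_n-\theta_0\|\le Kn^{-1/2}$, and that $F_\theta$ holds for all $\theta\in B_n$. For $\epsilon<n^{-1/2}$, let $\mathcal B_\epsilon$ be the event that $\Omega_n$ occurs and there is a $t$ for which $z=\|t-\hat\theta_n\|$ satisfies
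$$L\epsilon/\kappa\le z\le r_n/12,\qquad R_n(t,\hat\theta_n)>40\kappa z^2.$$

On $\mathcal B_\epsilon$, consider any $\theta$ at distance $\delta\le\epsilon$ from $\hat\theta_n$. Apply (2.2) to a step of length $\delta$ from $\theta$ in the direction of $S_n(\theta)$, and then to the step from $\hat\theta_n$ to $\theta$. This gives
$$M_n(\hat\theta_n)\ge M_n(\theta)+\delta\|S_n(\theta)\|-\tfrac12L\delta^2\ge M_n(\hat\theta_n)+\delta\|S_n(\theta)\|-L\delta^2.$$
Hence $\|S_n(\theta)\|\le L\epsilon$. Since $M_n(\theta)\le M_n(\hat\theta_n)$ and $\|t-\theta\|\le2z$, the definition of $R_n$ now yields
$$R_n(t,\theta)\ge R_n(t,\hat\theta_n)-3L\epsilon z>37\kappa z^2.$$
By (3.6), $Q_\theta(t-\theta)>36\kappa z^2\ge9\kappa\|t-\theta\|^2$.

So on $\mathcal B_\epsilon$ the event on the left of (3.9) occurs for all $\theta$ in a ball of radius $\epsilon$ inside $B^*$. Integrating (3.9) over $B^*$ gives $\mathrm P(\mathcal B_\epsilon)\le C\pi_n$, with $C$ free of $\epsilon$ and $n$.

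In case (i) let $\epsilon\downarrow0$, so that the events $\mathcal B_\epsilon$ increase. In case (ii) take $\epsilon=\kappa/(Ln)$. The bound tends to zero by (3.7), and $\limsup_n\mathrm P(\Omega_n^c)\to0$ as $K\to\infty$. As $\kappa$ is arbitrary, this proves the upper half of (1.2). The lower half is (2.2). ∎

**Example: A Mixture Model, continued.** MV (Section 4.4), building on Van der Vaart (1996), verify their conditions for the weak topology when $\int(g^2+g^{-6.5})\,d\eta_0(g)<\infty$. The factorization (3.4) holds with $T_\theta=U+\theta V$, and their submodel has score
$$\dot\ell(\theta,\theta,\eta)=\frac{U-\theta V}{2\theta}\cdot\frac{\int g^3e^{-gT_\theta}\,d\eta(g)}{\int g^2e^{-gT_\theta}\,d\eta(g)}.$$
Take $D_\theta=[1/2,4]$ and $\Theta_0=[\theta_0/2,2\theta_0]$. The event $T_{\theta_0}\in[1,2]$ establishes (3.5).

For $T_\theta\in D_\theta$ the second factor is at least $c\int g^3e^{-4g}\,d\eta$, which is bounded away from zero near $\eta_0$. Given $T_\theta=s\in D_\theta$, the variable $U-\theta V$ has a density on $(-s,s)$ proportional to $\int g^2e^{-g(u+\theta_0v)}\,d\eta_0$. Here $u+\theta_0v\in[1/4,8]$, so this density is uniformly bounded. Theorem 3.2(i) gives (1.2), with no assumption beyond those of MV.

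When no useful sufficient statistic exists, convexity can take its place. Fix the data and a small open ball $B$. Suppose that the maximizers $\hat\eta_\theta$, $\theta\in B$, lie in a part of the parameter set indexed by $\lambda$ in a convex subset of $\mathbb R^N$, which may depend on the data. Suppose also that $\mathbb P_n\log\mathrm l$, as a function of $(\theta,\lambda)$, extends to a twice continuously differentiable function on $B\times\mathbb R^N$. Denote minus its Hessian by $J$.

Let $h$ be an $N\times d$ matrix, playing the role of the least favorable direction. For $t,\theta\in B$ and $a=t-\theta$, decompose the chord from $(\theta,\hat\lambda_\theta)$ to $(t,\hat\lambda_t)$ as $u+v$, where
$$u=(a,-ha),\qquad v=(0,\hat\lambda_t-\hat\lambda_\theta+ha).$$
The following is a version for chords of the formula of Patefield (1977) for the profile information. It allows $\hat\lambda_\theta$ to lie on the boundary, and it does not use Condition A.

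**Theorem 3.3.** *In this setting, suppose that $\rho(B)\le\rho$ and that, at every point of every such chord,*
$$u^TJu\ge a^T\tilde I_0a-\rho\|a\|^2,\qquad v^TJv\ge0,\qquad (u^TJv)^2\le\epsilon^2\|a\|^2\,v^TJv. \tag{3.10}$$
*Then $|R_n(t,\theta)|\le\frac12(\rho+\epsilon^2)\|t-\theta\|^2$ for all $t,\theta\in B$.*

*Proof.* Put $k=\rho+\epsilon^2$ and $q(t)=\frac12t^T\tilde I_0t-\frac12k\|t\|^2$. Completing the square in (3.10) gives $(u+v)^TJ(u+v)\ge a^T\tilde I_0a-k\|a\|^2$. So $\mathbb P_n\log\mathrm l+q$ is concave along each chord. It lies below $M_n+q$ and agrees with it at both ends. Hence $M_n+q$ is concave on $B$.

Any supergradient of $M_n+q$ at $\theta$ must equal the gradient of the smooth minorant $\mathbb P_n\ell(\cdot,\hat\psi_\theta)+q$, which touches there. The supergradient inequality therefore reads $R_n(t,\theta)\le\frac12k\|t-\theta\|^2$. The lower bound is (2.2). ∎

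The number $\epsilon$ measures how far the efficient score is from being orthogonal to the nuisance scores in the sample. It enters squared, which is why a slow rate for $\eta$ need not affect the result.

## 4. EXAMPLES

The first example uses Theorem 3.2. In the next two we apply Theorem 3.3 to balls of radius $r\ge n^{-1/2}$ around $\theta_0$, with $(\rho+\epsilon^2)/r=O_P(1)$ uniformly in $r$. This gives
$$\sup_{t\ne\theta\in B_n}\frac{|R_n(t,\theta)|}{(n^{-1/2}+\|t-\theta_0\|+\|\theta-\theta_0\|)\,\|t-\theta\|^2}=O_P(1), \tag{4.1}$$
which implies (1.3) when $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.

### 4.1. Partially Linear Regression

Let $Y=\theta^TZ+\eta(U)+e$, where $e$ is independent of $(Z,U)$ and has a known, positive, twice continuously differentiable density $f$. Let $Z$ be bounded, with a uniformly bounded conditional density $p(z\mid u)$. Suppose that Condition A holds for the uniform metric and the paths $\eta+(\theta-t)^T\mathrm E(Z\mid U=\cdot)$, with $\tilde I_0$ nonsingular and $\hat\theta_n$ consistent. Then (1.2) holds. The class of functions $\eta$ need not be convex, nor $f$ log-concave.

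Indeed, (3.4) holds with $T_\theta=(Y-\theta^TZ,U)$, and the score is
$$-(f'/f)\big(Y-\theta^TZ-\eta(U)\big)\big(Z-\mathrm E(Z\mid U)\big).$$
Let $D_\theta$ consist of the pairs $(s,u)$ with $s-\eta_0(u)$ in a fixed nondegenerate compact interval on which $f'\ne0$. Then (3.5) holds, and near $\psi_0$ the first factor is bounded away from zero on $D_\theta$. The conditional density of $Z$ given $T_\theta=(s,u)$ is proportional to $p(z\mid u)f(s-\eta_0(u)+(\theta-\theta_0)^Tz)$, hence is bounded. Theorem 3.2(i) applies.

### 4.2. The Shared Gamma Frailty Model

Here $\theta=(\beta,\sigma)$, with $\sigma$ the frailty variance. Let $N$ count the events of a group on $[0,\tau]$. Put $W(s)=\sum_jY_j(s)e^{\beta^TZ_j(s)}$, where $Y_j$ are the at-risk indicators, and $A=\int W\,d\eta$. Apart from a smooth term free of $\eta$, the log likelihood is
$$\int\log\eta\{s\}\,dN(s)-\big(\sigma^{-1}+N(\tau)\big)\log(1+\sigma A).$$

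We adopt the assumptions of MV (Section 4.3). In particular, the covariate processes are uniformly bounded and of uniformly bounded variation, and a group is at risk at $\tau$ with positive probability. We use three facts recorded there, which rest on Parner (1998):

- $\hat\theta_n-\theta_0=O_P(n^{-1/2})$;
- $\|\hat\eta_{\tilde\theta_n}-\eta_0\|_\infty=O_P(\|\tilde\theta_n-\theta_0\|+n^{-1/2})$ whenever $\tilde\theta_n\xrightarrow{P}\theta_0$;
- the least favorable direction $h_0$ has bounded variation and solves (4.2) below.

**Proposition 4.1.** *If in addition $\sigma_0>0$ and $N(\tau)$ is bounded, then (4.1) and (1.3) hold.*

*Proof.* Let $\lambda$ be the vector of logarithms of the masses of $\eta$ at the observed event times. At $(\theta,\eta)$ define
$$m_n(s)=\mathbb P_n\frac{1+\sigma N(\tau)}{1+\sigma A}W(s),\qquad K_n(s,s')=\mathbb P_n\frac{\sigma(1+\sigma N(\tau))}{(1+\sigma A)^2}W(s)W(s'),$$
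together with $b_n=\partial_\theta m_n$ and $j_n=-\mathbb P_n\partial_\theta^2\log\mathrm l$. The quadratic form of $J$ in the direction $(a,g)$ is
$$a^Tj_na+2\int a^Tb_n\,g\,d\eta+\int m_ng^2\,d\eta-\iint K_n(s,s')g(s)g(s')\,d\eta(s)\,d\eta(s').$$
By Cauchy–Schwarz, $(\int Wg\,d\eta)^2\le A\int Wg^2\,d\eta$. So the last two terms together are at least $\mathbb P_n(1+\sigma A)^{-2}\int Wg^2\,d\eta$. Near $\psi_0$ this exceeds $c\int g^2\,d\eta$, with probability tending to one.

Let $\delta=n^{-1/2}+\|\theta-\theta_0\|+\|\eta-\eta_0\|_\infty$. Integration by parts shows that $j_n,b_n,m_n,K_n$ are Lipschitz in $(\theta,\eta)$. At $\psi_0$ they are empirical means over bounded Donsker classes, by the central limit theorem for processes of bounded variation (Parner, 1998) and stability under products. Hence they are uniformly within $O_P(1)\delta$ of their expectations $j,b,m,K$ at $\psi_0$. These satisfy
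$$m(s)h_0(s)-\int K(s,\cdot)h_0\,d\eta_0=b(s),\qquad \tilde I_0=j-\int b\,h_0^T\,d\eta_0. \tag{4.2}$$
The integrands have bounded variation, so replacing $\eta_0$ by $\eta$ costs $O(\delta)$. Let the rows of $h$ be the values of $h_0^T$ at the event times. For $v=(0,g)$ we obtain
$$u^TJu=a^T\tilde I_0a+O_P(\delta)\|a\|^2,\qquad |u^TJv|\le O_P(\delta)\|a\|\Big(\int g^2\,d\eta\Big)^{1/2}.$$

Choose the submodels $d\boldsymbol\eta_t=e^{(\theta-t)^Th_0}\,d\eta$. They are straight lines in the directions $u$, so the first estimate also bounds $\rho(B)$. If $B$ has radius $r$, then $\delta=O_P(r)$ along the submodels through the points $\hat\psi_\theta$.

The same holds along the chords. The likelihood equations $\hat\eta_\theta\{s\}=\mathbb P_nN\{s\}/m_n(s)$ show that $\hat\lambda_t-\hat\lambda_\theta=O_P(r)$, uniformly over the coordinates. So every $\eta$ on a chord has density $1+O_P(r)$ relative to $\hat\eta_\theta$. Theorem 3.3 applies with $\rho,\epsilon=O_P(r)$, uniformly in $r\in[n^{-1/2},r_n]$. ∎

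### 4.3. Cox Regression for Current Status Data

Let $\Delta=1\{T\le Y\}$, with $T$ and $Y$ independent given $Z$. Let $\eta$ range over all cumulative hazard functions with $\eta(\tau)\le\bar\eta$, a given constant. We assume that:

- $Y$ takes values in $[\sigma,\tau]$, where it has a density bounded away from zero;
- $\eta_0$ has a continuous positive derivative on $[\sigma,\tau]$, with $\eta_0(\sigma)>0$ and $\eta_0(\tau)<\bar\eta$;
- $Z$ is bounded and $\mathrm E\,\mathrm{cov}(Z\mid Y)$ is positive definite;
- the law of $Z$ given $Y=y$ is Lipschitz in $y$ for the Wasserstein distance $W_1$.

The last assumption replaces the smoothness of the least favorable direction required by MV.

**Proposition 4.2.** *Under these assumptions, (4.1) and (1.3) hold.*

*Proof.* Order the observations so that $Y_1<\cdots<Y_n$. Given the $Y_i$, they are independent. With $\lambda_i=\log\eta(Y_i)$, the log likelihood is $\sum_i\varphi_i(\theta^TZ_i+\lambda_i)$, where
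$$\varphi_i(x)=\Delta_i\log(1-e^{-e^x})-(1-\Delta_i)e^x.$$
We have $\varphi_i''<0$, and the first four derivatives are bounded on every half-line $(-\infty,C]$. Before the first index with $\Delta_i=1$, the maximizer has $\hat\lambda_i=-\infty$ for every $\theta$. These terms and their derivatives vanish, and we omit these coordinates from $\lambda$. The other coordinates are finite.

Put $\lambda_0=\log\eta_0$ and $x_i=\theta_0^TZ_i+\lambda_0(Y_i)$, and define
$$e_i=\varphi_i'(x_i),\quad w_i=-\varphi_i''(x_i),\quad h_0(y)=\frac{\mathrm E(wZ\mid Y=y)}{\mathrm E(w\mid Y=y)},\quad \tilde Z_i=Z_i-h_0(Y_i).$$
Then $h_0$ is Lipschitz, $\tilde\ell_0=e\tilde Z$, and $\tilde I_0=\mathrm E\,w\tilde Z\tilde Z^T$ is positive definite. For Lipschitz $f$ on $[\sigma,\tau]$, let $\bar f$ be a Lipschitz function with compact support in $(-\infty,\log\bar\eta)$ such that $\bar f\circ\lambda_0=f$.

For given $\theta$, write $\hat e_i=\varphi_i'(\theta^TZ_i+\hat\lambda_i)$ and $\delta_i=\hat\lambda_i-\lambda_0(Y_i)$. A *block* is a maximal run on which $\hat\lambda$ is constant. Lowering or raising $\hat\lambda_j,\ldots,\hat\lambda_k$ by a small constant gives the usual conditions (cf. Huang, 1996)
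$$\sum_{l=j}^k\hat e_l\ge0\ \text{ if $j$ starts a finite block},\qquad \sum_{l=j}^k\hat e_l\le0\ \text{ if $k$ ends a block below }\log\bar\eta. \tag{4.3}$$

Let $r$ range over the numbers $2^mn^{-1/2}\le2r_n$, $m\ge0$, and let $B$ be the ball of radius $r$ around $\theta_0$. Put $i^*=\min(i,n+1-i)$ and
$$\varepsilon=r+(n^{-1}\log n)^{1/3},\qquad \varepsilon_i=\varepsilon+(\log n/i^*)^{1/2}.$$
Then $\sum_i\varepsilon_i^2\le Cn\varepsilon^2$ and $\varepsilon^{5/3}=o(r)$. Call $i$ an *edge index* if $i^*\le C_0\log n$. The constant $C_0$ is chosen last, so that $\varepsilon_i$ is as small as needed at the other indices. Steps 1–3 hold with probability tending to one, simultaneously for all $r$ and all $\theta\in B$. The first two give orders familiar from isotonic regression (cf. Meyer and Woodroofe, 2000).

*Step 1: $|\delta_i|\le K\varepsilon_i$ off the edge, for a constant $K$.* By Hoeffding's inequality and the usual bound on spacings, we may assume that for all $j\le k$,
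$$\Big|\sum_{l=j}^ke_l\Big|\le C\sqrt{(k-j+1)\log n},\qquad Y_k-Y_j\le C(k-j+\log n)/n.$$
Suppose that $\delta_i>K\varepsilon_i$, where $K$ is large and $K\varepsilon_i\le1$. Let $j$ start the block of $i$, and let $k=\min(n,i+\lfloor n\varepsilon\rfloor)$. For $j\le l\le k$, monotonicity gives $\theta^TZ_l+\hat\lambda_l\ge x_l+K\varepsilon_i/2$, so that $\hat e_l\le e_l-cK\varepsilon_i$. Now (4.3) implies
$$cK\varepsilon_i\le C\big(\log n/(k-j+1)\big)^{1/2}\le C\varepsilon_i,$$
which is false for large $K$. The lower bound is symmetric, using the end of the block and a window to the left of $i$.

*Step 2: the vectors $\hat\lambda_\theta$, $\theta\in B$, together have at most $2n\varepsilon^{7/4}$ jump positions.* Let $j^*>2C_0\log n$ and $m=\lfloor\varepsilon_j^{-2}\rfloor$. Since $m\le j^*/\log n$, the indices within $m$ of $j$ are off the edge and have $\varepsilon_i\le2\varepsilon_j$. If $\hat\lambda_j<\hat\lambda_{j+1}$ for some $\theta\in B$, then (4.3) and Step 1 give
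$$\sum_{i=j+1}^{j+k}(e_i+C\varepsilon_j)\ge0\ \text{ for all }k\le m,\qquad \sum_{i=j-k+1}^{j}(-e_i+C\varepsilon_j)\ge0\ \text{ for all }k\le m.$$
These two events are conditionally independent and do not involve $\theta$.

Let $p$ be the conditional probability of the first event, and $\Sigma_k$ its partial sums. The $e_i$ are centered and bounded, with variances bounded below. So $\exp(-C_1\varepsilon_j\Sigma_k-k\varepsilon_j^2)$ is a submartingale for a large constant $C_1$. Stopping it when $\Sigma_k$ first becomes negative, or at $m$, gives
$$1\le e^{C\varepsilon_j}(1-p)+e^{-1/2}p.$$
Thus $p\le C\varepsilon_j$, and likewise for the second event.

The expected number of $j$ at which both events occur is therefore at most $Cn\varepsilon^2$. By Markov's inequality the claim fails with probability at most $C\varepsilon^{1/4}$, and the sum of these bounds over $r$ tends to zero.

*Step 3: a projection bound.* From now on sums and norms omit the edge indices. This changes sums of bounded terms by $O(\log n)$. Let $\mathcal V$ consist of all sums of a vector with at most $2n\varepsilon^{7/4}$ jumps and a vector $(f(Y_i))$, where $f$ is in the span of $\lambda_0$, the coordinates of $h_0$, and the finitely many functions $\phi$ of Step 4.

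Let $\xi_i$ be bounded variables that are independent and centered given the $Y_i$. For all $\xi_i'$ with $|\xi_i'-\xi_i|\le C\varepsilon_i$,
$$\Big|\sum_i\xi_i'q_i\Big|\le C\sqrt n\,\varepsilon^{5/6}\|q\|,\qquad q\in\mathcal V. \tag{4.4}$$
Indeed, $\mathcal V$ is a union of $\exp\{O(n\varepsilon^{7/4}\log(1/\varepsilon))\}$ linear spaces of dimension $O(n\varepsilon^{7/4})$. Hoeffding's inequality on a $\frac12$-net of each unit sphere proves (4.4) for $\xi'=\xi$, outside an event of probability $\exp(-cn\varepsilon^{5/3})$. The difference $\xi'-\xi$ is handled by Cauchy–Schwarz. If moreover $|q_i|\le C\varepsilon_i$, then the right side of (4.4) is $o(nr)$.

*Step 4: the weights.* Let $\check w_i=-\varphi_i''(x_i+\check\delta_i+O(r))$, where $\check\delta$ is a convex combination of the vectors $\delta$ at two points of $B$. We show that, uniformly,
$$n^{-1}\sum_i\check w_i\tilde Z_i\tilde Z_i^T=\tilde I_0+O_P(r). \tag{4.5}$$
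By Taylor's theorem it suffices to prove $\sum_ib_i\delta_i=O_P(nr)$, where $b_i$ is any fixed entry of $\varphi_i'''(x_i)\tilde Z_i\tilde Z_i^T$.

The function $\phi(y)=\mathrm E(b\mid Y=y)/\mathrm E(w\mid Y=y)$ is Lipschitz. Use (4.4) with $\xi_i=b_i-w_i\phi(Y_i)$ and $q=\delta$, and then the expansion $w_i\delta_i=e_i-\hat e_i+O(r+\varepsilon_i^2)$. This gives
$$\sum_ib_i\delta_i=\sum_i\phi(Y_i)e_i-\sum_i\phi(Y_i)\hat e_i+O(nr).$$
The first sum on the right is $O_P(\sqrt n)$ and is free of $\theta$ and $r$. By (4.3), the $\hat e_i$ sum to zero over each finite block below $\log\bar\eta$, so $\sum_i\bar\phi(\hat\lambda_i)\hat e_i=O(\log n)$. The second sum is therefore $o(nr)$, by (4.4) with $\xi_i=e_i$, $\xi_i'=\hat e_i$ and $q_i=\phi(Y_i)-\bar\phi(\hat\lambda_i)$. This proves (4.5).

*Step 5: conclusion.* We use a logarithmic version of the submodel of MV,
$$\log\boldsymbol\eta_t(\theta,\eta)=\log\eta-(t-\theta)^T\bar h_0(\log\eta),$$
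which stays in the parameter set for small $\|t-\theta\|$. With $q_i=h_0(Y_i)-\bar h_0(\hat\lambda_i)$,
$$-\mathbb P_n\ddot\ell(t,\hat\psi_\theta)=n^{-1}\sum_i\check w_i(\tilde Z_i+q_i)(\tilde Z_i+q_i)^T+O(n^{-1}\log n).$$
By (4.5), and (4.4) applied coordinatewise with $\xi_i=w_i\tilde Z_i$, we get $\rho(B)=O_P(r)$.

Let $h$ have rows $h_0(Y_i)^T$. The first condition in (3.10) follows from (4.5), and the second from concavity. For the third, Step 2 shows that $v=(0,q)$ with $q\in\mathcal V$. Off the edge $\check w_i\ge c$, so (4.4) gives
$$\Big|n^{-1}\sum_i\check w_i\,a^T\tilde Z_i\,q_i\Big|\le C\varepsilon^{5/6}\|a\|(v^TJv)^{1/2}.$$
By Cauchy–Schwarz, the edge contributes at most $C(n^{-1}\log n)^{1/2}\|a\|(v^TJv)^{1/2}$ to $|u^TJv|$. Thus (3.10) holds with $\epsilon^2=C\varepsilon^{5/3}=o(r)$, and Theorem 3.3 gives (4.1).

Finally, take $\theta=\theta_0$ and $r=n^{-1/2}$. The expansion of $\hat e_i$ and (4.4) give
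$$S_n(\theta_0)=n^{-1}\sum_i\hat e_i\big(Z_i-\bar h_0(\hat\lambda_i)\big)+O(n^{-1}\log n)=\mathbb P_n\tilde\ell_0+o_P(n^{-1/2}).$$
The function $M_n$ is concave, because the log likelihood is jointly concave in $(\theta,\lambda)$. With (4.1) this yields $\hat\theta_n-\theta_0=O_P(n^{-1/2})$, and (1.3) follows. ∎

### 4.4. A Model in Which Small Steps Fail

**Proposition 4.3.** *For every positive sequence $h_n=o(n^{-1/2})$ there is an identifiable model with real $\theta$ and $\eta$ that has the following properties. Condition A holds with $\tilde I_0=1$, the estimator $\hat\theta_n$ is consistent, and $\hat\eta_{\tilde\theta_n}-\eta_0=O_P(|\tilde\theta_n-\theta_0|+n^{-1/2})$. Yet the left side of (1.4), for $v=1$, equals $1/2$ with probability tending to one.*

*Proof.* Put $\gamma_n=\sqrt n\,h_n$ and $N_j=\lceil(\sup_{n\ge2^j}\gamma_n)^{-1/2}\rceil$, so that $N_j\to\infty$. For $j\ge0$ divide $[2^{-j-1},2^{-j}]$ into $N_j$ equal intervals. Let $b(\eta)$ be the distance from $|\eta|$ to the set consisting of $0$ and all endpoints of these intervals. Then $b$ is a sawtooth with slopes $\pm1$, and $b(\eta)=o(|\eta|)$ as $\eta\to0$.

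Let $X=(U,V)$ have independent normal coordinates with unit variances and means $\theta+b(\eta)$ and $\eta$. Take $\psi_0=(0,0)$. Since $b'(0)=0$, we have $\tilde\ell_0=U$ and $\tilde I_0=1$. The constant path $\boldsymbol\eta_t=\eta$ has $\dot\ell=U-t-b(\eta)$ and $\ddot\ell=-1$, so parts (a) and (c) of Condition A hold.

The maximum likelihood estimator is $\hat\theta_n=\bar U-b(\bar V)$, and
$$M_n(\hat\theta_n)-M_n(\hat\theta_n+z)=\tfrac12\min_x\Big\{\big(z+b(\bar V+x)-b(\bar V)\big)^2+x^2\Big\}. \tag{4.6}$$
Comparison with $x=0$ shows that every minimizer has $|x|\le|z|$. Hence $\hat\eta_{\tilde\theta_n}=O_P(|\tilde\theta_n|+n^{-1/2})$. The bias in part (b) equals $-b(\hat\eta_{\tilde\theta_n})$, so that part holds too.

For fixed $\delta>0$, the function $b$ has $O(\gamma_n^{-1/2})$ corners in the region $\delta\le\sqrt n|\eta|\le1/\delta$. The probability that $\bar V$ lies within $h_n$ of one of them is $O(\gamma_n^{1/2})$. Since $\delta$ is arbitrary, $b$ is linear with slope $\pm1$ on $[\bar V-h_n,\bar V+h_n]$ with probability tending to one. On this event, (4.6) at $z=h_n$ equals $\frac12\min_x\{(h_n\pm x)^2+x^2\}=h_n^2/4$. ∎

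## 5. DISCUSSION

The rate at which the nuisance parameter can be estimated does not decide whether (1.2) holds. The expansion can fail with a real nuisance parameter estimated at rate $\sqrt n$, and it holds in a mixture model where that rate is unattainable. Under Condition A the profile likelihood has the right curvature at nearly all points, and what remains is to show that its maximizer is one of them.

Theorems 3.2 and 3.3 give sufficient conditions for this, and we do not claim that they are necessary. We do not know whether the threshold $1/n$ in Theorem 3.2(ii) is sharp. For the missing covariate example of MV we have established only the conclusions of Theorem 3.1.

The bound (1.3) concerns the shape of the profile likelihood around $\hat\theta_n$. It does not by itself improve the normal approximation to the distribution of $\hat\theta_n$. All our results also presume exact maximization over $\eta$, so in practice the numerical tolerance still limits how small a step can be used.
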